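# On the Convergence of Population–Based Incremental Learning: A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— Höhfeld and Rudolph state that population–based incremental learning (PBIL) with a constant learning rate converges, in mean and with probability 1, to the optimum of every linear pseudoboolean function with nonzero coefficients. This statement is false, so it cannot be proved at full strength. It fails for every such function and every constant rate.**

**We give short proofs of two corrected versions. With nonincreasing rates $\alpha_t$, the original conclusion holds if and only if both $\sum_t\alpha_t$ and $\sum_t\prod_{k<t}(1-\alpha_k)$ diverge. With a constant rate $\alpha$ and $\ell$ bits, the optimum is the limit except with probability at most $\ell\exp(-1/(80\alpha\ell))$. Neither proof needs the distribution of the selected vector.**

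## I. Introduction

PBIL [1] received its first convergence analysis from Höhfeld and Rudolph [6], whose main result (their Corollary 1) asserts global convergence on linear functions. The assertion has continued to be quoted [7], but it is incorrect. González, Lozano and Larrañaga [5] showed that extreme initial vectors and learning rates can drive PBIL to any corner on the two–bit counting–ones problem, and Rastegar [11] pointed out the conflict with [6].

The closest earlier repair is also in [11]. It treats pairwise tournaments, obtains the direction of the drift by the calculation of [6], and bounds the probability of success in terms of problem–dependent constants. Costa, Jones and Kroese [2] studied varying rates and used the second series of the abstract in a necessary condition for sampling the optimum. They also proved convergence to a random corner for constant rates. For the one–dimensional two–armed bandit algorithm, the counterpart of our criterion is due to Lamberton, Pagès and Tarrès [9] and Lamberton and Pagès [8].

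Here we first refute the statement of [6] under its own initial setting, and then prove the two corrected versions. The main simplification is to erase one bit from all trial vectors and ask which vector would then win. This replaces Theorems 1, 3 and 4 of [6], which are correct, by a single brief argument with a stronger conclusion. To our knowledge, the exact criterion for PBIL and the failure bound that is uniform in the coefficients and the sample size are new.

## II. Population–Based Incremental Learning

Let $f:\mathbb{B}^\ell\to\mathbb{R}$ be the function to be minimized, where $\mathbb{B}=\{0,1\}$, and let $\lambda\ge2$. Given $p\in(0,1)^\ell$, PBIL draws a $\lambda\times\ell$ matrix $Y$ of independent bits with $\mathsf{P}\{Y_{kj}=1\}=p_j$. Its rows are the trial vectors. The *winner* $K=K(Y)$ is the index of the row with the least value of $f$. As in [6], ties go to the smallest index. With $b$ denoting row $K$, the update is

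$$p^{(t+1)}=(1-\alpha_t)\,p^{(t)}+\alpha_t\,b^{(t)},\qquad p_i^{(0)}=1/2. \tag{1}$$

Throughout, the rates are deterministic and satisfy $1>\alpha_0\ge\alpha_1\ge\dots>0$. The algorithm of [6] is the case $\alpha_t\equiv\alpha$. Put $\pi_t=\prod_{k<t}(1-\alpha_k)$, with $\pi_0=1$. Induction on (1) gives

$$\pi_t/2\;\le\;p_i^{(t)}\;\le\;1-\pi_t/2. \tag{2}$$

We say that position $i$ *prefers* 0 if changing $x_i$ from 0 to 1 strictly increases $f(x)$, whatever the other bits are. Complementing bit $i$ merely replaces $p_i^{(t)}$ by $1-p_i^{(t)}$, so a preference for 1 needs no separate treatment. In particular, for a linear function $f(x)=c_0+c'x$ with $c_1,\dots,c_\ell\ne0$ we may assume that $c_1,\dots,c_\ell>0$. Then every position prefers 0, and the optimum is $x^*=0$.

Let $\mathcal F_t$ be the history of the first $t$ iterations. Apart from elementary facts about expectations, we use two textbook results [12]:

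- A nonnegative supermartingale converges with probability 1.
- *Lévy's zero–one law:* if the event $A$ is determined by the whole run, then $\mathsf{P}\{A\mid\mathcal F_t\}\to\mathbf 1_A$ with probability 1.

## III. Theoretical Analysis

The obstacle to global convergence is that PBIL may sample the same vector forever. Infinite products are used in the same way in [9, Proposition 4] and [3].

**Theorem 1** *Suppose that $S=\sum_{t\ge0}\pi_t<\infty$, as is the case for a constant rate, where $S=1/\alpha$. Then for every $f$, every $x\in\mathbb{B}^\ell$ and every $i$,*

$$\mathsf{P}\{p^{(t)}\to x\}\ge2^{-\lambda\ell S}\qquad\text{and}\qquad\mathsf{P}\{p_i^{(t)}\to x_i\}\ge2^{-\lambda S}.$$

**Proof:** If all trial vectors before iteration $t$ were equal to $x$, then $|p_j^{(t)}-x_j|=\pi_t/2$ for all $j$. Hence all trial vectors of the entire run equal $x$ with probability

$$\prod_{t\ge0}(1-\pi_t/2)^{\lambda\ell}\ge2^{-\lambda\ell S},$$

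because $1-y/2\ge2^{-y}$ on $[0,1]$. On this event $p^{(t)}\to x$. Applying the argument to column $i$ alone gives the second bound. □

As an example take $\ell=1$, $\lambda=2$, $\alpha=1/2$ and $f(x)=1+x$. Here $\mathsf{E}[b\mid p]=p^2<p$, so $\mathsf{E}[p^{(t)}]$ decreases strictly. Nevertheless $p^{(t)}\to1$ with probability at least $1/16$, and $p^{(t)}$ tends to $x^*=0$ neither in mean nor with probability 1. This locates the error in Theorem 2 of [6]: strictly decreasing expectations need not tend to zero.

What is true is that the *drift*

$$d_i=d_i(p)=p_i-\mathsf{E}[b_i\mid p]$$

points in the right direction. Doerr and Zheng [3] compare a position that has a preference with a neutral one. We make such a comparison within a single sample.

**Theorem 2** *If position $i$ prefers 0, then $d_i\ge2^{-\lambda(\ell-1)}\,p_i(1-p_i)$.*

**Proof:** Erase column $i$ of $Y$, that is, replace it by zeros, and let $J=J_i(Y)$ be the winner of the resulting matrix. Since $J$ depends only on the other columns, $\mathsf{E}[Y_{Ji}\mid p]=p_i$. Restoring the column worsens the rows that receive a 1 and leaves the others unchanged. So if $Y_{Ji}=0$, row $J$ still wins and $b_i=0$. Therefore

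$$d_i=\mathsf{E}[Y_{Ji}-b_i\mid p]=\mathsf{P}\{Y_{Ji}=1,\ b_i=0\}. \tag{3}$$

This event occurs if $Y_{1i}=1$, $Y_{2i}=0$ and each of the other columns is constant. Indeed, in that case $J=1$, and row 2 beats every row with a 1 in position $i$. The columns are independent, and column $j$ is constant with probability $p_j^\lambda+(1-p_j)^\lambda\ge2^{-\lambda}$. □

It follows that the drift also controls the fluctuations. Since $b_i$ is a bit with mean $p_i-d_i$, a position that prefers 0 satisfies

$$\mathsf{E}[(b_i-p_i)^2\mid p]=p_i(1-p_i)+(2p_i-1)\,d_i\;\le\;p_i(1-p_i)+d_i\;\le\;2^{\lambda\ell}d_i. \tag{4}$$

An inequality of this kind makes long movements against the drift unlikely. We show this with an exponential supermartingale, a classical device for learning models [10] that is also used in [11].

**Theorem 3** *Let $w\in[0,1]^\ell$ have sum 1, and put $Z=w'(b-p)$. Suppose that some $\kappa\ge1$ satisfies $\mathsf{E}[Z^2\mid p]\le-\kappa\,\mathsf{E}[Z\mid p]$ for all $p\in(0,1)^\ell$. Then for all $T\ge0$ and $a\in\mathbb{R}$,*

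$$\mathsf{P}\Big\{\liminf_{t\to\infty}w'p^{(t)}\ge a\;\Big|\;\mathcal F_T\Big\}\le\exp\Big(-\frac{a-w'p^{(T)}}{\kappa\,\alpha_T}\Big).$$

**Proof:** Let $M_t=\exp\big(w'p^{(t)}/(\kappa\alpha_T)\big)$. Iteration $t\ge T$ multiplies $M_t$ by $e^{uZ}$, where $u=\alpha_t/(\kappa\alpha_T)\le1/\kappa$. Since $|uZ|\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathsf{E}[e^{uZ}\mid p]\le1+u\,(u-1/\kappa)\,\mathsf{E}[Z^2\mid p]\le1.$$

Fatou's lemma now gives $\mathsf{E}[\liminf_tM_t\mid\mathcal F_T]\le M_T$, and Markov's inequality yields the claim. □

We can now determine the limit of a single component. The function $f$ need not be linear.

**Theorem 4** *Let position $i$ prefer 0. If $\sum_t\alpha_t=\infty$, then with probability 1 the sequence $p_i^{(t)}$ converges to 0 or to 1. If also $\sum_t\pi_t=\infty$, then it converges to 0 with probability 1.*

**Proof:** We have $\mathsf{E}[p_i^{(t+1)}\mid\mathcal F_t]=p_i^{(t)}-\alpha_t\,d_i(p^{(t)})$ with $d_i\ge0$. Thus $p_i^{(t)}$ is a nonnegative supermartingale and converges. Moreover, the series $\sum_t\alpha_t\,d_i(p^{(t)})$ has expectation at most $1/2$. By Theorem 2, a limit in $(0,1)$ would make this series diverge. This proves the first claim.

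Let $A=\{p_i^{(t)}\to1\}$. By (4), Theorem 3 applies to the unit vector $w=e_i$ with $\kappa=2^{\lambda\ell}$ and $a=1$. Whenever $b_i^{(t)}=0$, we have $1-p_i^{(t+1)}\ge\alpha_t\ge\alpha_{t+1}$, and hence

$$\mathsf{P}\{A\mid\mathcal F_{t+1}\}\le e^{-1/\kappa}<1.$$

By Lévy's law, almost every run in $A$ therefore has $b_i^{(t)}=1$ for all large $t$.

On the other hand, $d_i\ge0$ and (2) give $\mathsf{P}\{b_i^{(t)}=1\mid\mathcal F_t\}\le1-\pi_t/2$. If $\sum_t\pi_t=\infty$, then for each $T$

$$\mathsf{P}\{b_i^{(t)}=1\text{ for all }t\ge T\}\le\prod_{t\ge T}(1-\pi_t/2)=0.$$

Thus $\mathsf{P}\{A\}=0$. □

The first corrected version keeps the entire conclusion of [6] and identifies the rates for which it holds.

**Corollary 1** *Let $f(x)=c_0+c'x$ with $c_1,\dots,c_\ell\neq0$, and let $x^*$ be its minimizer. If*

$$\sum_t\alpha_t=\infty\qquad\text{and}\qquad\sum_t\pi_t=\infty, \tag{5}$$

*then $p^{(t)}\to x^*$ with probability 1 and in mean. If (5) fails, then neither kind of convergence to $x^*$ holds.*

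**Proof:** Under (5), apply Theorem 4 to each position. Convergence in mean follows by boundedness. If $\sum_t\alpha_t<\infty$, then $\pi_t$ has a positive limit, and (2) keeps $p^{(t)}$ away from all corners. If $\sum_t\pi_t<\infty$, then by Theorem 1 a corner other than $x^*$ is the limit with positive probability, which excludes both kinds of convergence. □

**Remark:** *The rates $\alpha_t=1/(t+2)$ satisfy (5), because $\pi_t=1/(t+1)$. With this choice, $p^{(t)}$ is the average of $p^{(0)},b^{(0)},\dots,b^{(t-1)}$.*

The second corrected version keeps the algorithm of [6] and bounds the probability of failure. Theorem 3 and (4) already show that this probability vanishes as $\alpha\to0$, but with a constant that is exponential in $\lambda\ell$. To remove this loss we resample the columns one at a time, as in the usual proof of the Efron–Stein inequality.

**Corollary 2** *Let $f$ and $x^*$ be as in Corollary 1, and let $\alpha_t\equiv\alpha\in(0,1)$. Then $p^{(t)}$ converges with probability 1 and in mean to a random corner $p^{(\infty)}\in\mathbb{B}^\ell$, and*

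$$2^{-\lambda/\alpha}\;\le\;\mathsf{P}\{p^{(\infty)}\ne x^*\}\;\le\;\ell\,\exp\Big(-\frac1{80\,\alpha\,\ell}\Big).$$

**Proof:** Theorem 4 and boundedness give the convergence, and Theorem 1 gives the lower bound. For the upper bound assume that $c_1,\dots,c_\ell>0$, fix $p$, and put $D=\sum_jd_j$.

Restoring the erased column $j$ adds $c_jY_{kj}$ to the value of row $k$. The winner can change only if the old winner receives a 1 and the new winner a 0. Hence (3) gives

$$\mathsf{P}\{K(Y)\ne J_j(Y)\}\le d_j.$$

Now turn $Y$ into an independent copy $\tilde Y$ by replacing one column at a time. The matrices before and after step $j$ are both distributed as $Y$ and have the same $J_j$. So step $j$ changes the winner with probability at most $2d_j$, and

$$\mathsf{P}\{K(Y)\ne K(\tilde Y)\}\le2D. \tag{6}$$

Next fix a position $j$ and two different rows $k$ and $m$. Row $k$ cannot win if $Y_{kj}=1$, $Y_{mj}=0$, and the other positions contribute at least as much to the value of row $k$ as to that of row $m$. The last event is independent of column $j$ and, by symmetry, has probability at least $1/2$. Thus $\mathsf{P}\{K(Y)\ne k\}\ge p_j(1-p_j)/2$ for every $k$. Conditioning on $K(\tilde Y)$ in (6) yields $p_j(1-p_j)\le4D$. The first inequality in (4) then gives

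$$\mathsf{E}[(b_j-p_j)^2\mid p]\le5D\qquad\text{for all }j. \tag{7}$$

Finally fix $i$ and take $w=\frac34e_i+\frac1{4\ell}(1,\dots,1)'$. Convexity and (7) give $\mathsf{E}[Z^2\mid p]\le5D$, while $-\mathsf{E}[Z\mid p]=\sum_jw_jd_j\ge D/(4\ell)$. So Theorem 3 applies with $\kappa=20\ell$. We have $w'p^{(0)}=1/2$, and $p_i^{(\infty)}=1$ implies $w'p^{(\infty)}\ge3/4$. Taking $T=0$ and $a=3/4$, we obtain

$$\mathsf{P}\{p_i^{(\infty)}=1\}\le\exp\Big(-\frac1{80\,\alpha\,\ell}\Big).$$

Summing over $i$ completes the proof. □

Thus any rate $\alpha\le1/(80\,\ell\ln(\ell/\varepsilon))$ leads to the optimum with probability at least $1-\varepsilon$, whatever the coefficients and the sample size. Step sizes of a similar order occur in Droste's analysis of the compact genetic algorithm [4].

Theorem 1 also bears on the nonlinear example $f(x)=3x_1+2x_2-4x_1x_2$, for which [6] infers from a vector field that both local minima are possible limits. Under a constant rate each of them is indeed the limit with positive probability, but so is each of the other two corners.

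## IV. Conclusions

The convergence theorem of [6] cannot be proved as stated, since under a constant learning rate every corner is a possible limit for every objective function. Its valid part, the direction of the drift, follows from erasing one column of the sample.

The same observation, combined with one exponential supermartingale, gives two corrected theorems for linear functions. Among nonincreasing rates, the original conclusion holds exactly under condition (5). For a constant rate, the probability of a wrong limit is positive but exponentially small in $1/\alpha$.

## References

[1] S. Baluja and R. Caruana. Removing the genetics from the standard genetic algorithm. In *Proceedings of the International Conference on Machine Learning (ML–95)*, pages 38–46. Morgan Kaufmann, 1995.

[2] A. Costa, O. D. Jones, and D. Kroese. Convergence properties of the cross–entropy method for discrete optimization. *Operations Research Letters*, 35:573–580, 2007.

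[3] B. Doerr and W. Zheng. Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation*, 24:1140–1149, 2020. arXiv:1910.14389.

[4] S. Droste. A rigorous analysis of the compact genetic algorithm for linear functions. *Natural Computing*, 5:257–283, 2006.

[5] C. González, J. A. Lozano, and P. Larrañaga. The convergence behavior of the PBIL algorithm: a preliminary approach. In *Artificial Neural Nets and Genetic Algorithms*, pages 228–231. Springer, 2001.

[6] M. Höhfeld and G. Rudolph. Towards a theory of population–based incremental learning. In *Proceedings of the IEEE International Conference on Evolutionary Computation*, pages 1–5. IEEE Press, 1997.

[7] M. S. Krejca and C. Witt. Theory of estimation–of–distribution algorithms. arXiv:1806.05392, Section 4, 2018.

[8] D. Lamberton and G. Pagès. How fast is the bandit? *Stochastic Analysis and Applications*, 26:603–623, 2008. arXiv:math/0510351.

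[9] D. Lamberton, G. Pagès, and P. Tarrès. When can the two–armed bandit algorithm be trusted? *Annals of Applied Probability*, 14:1424–1454, 2004.

[10] M. F. Norman. *Markov Processes and Learning Models.* Academic Press, New York, 1972.

[11] R. Rastegar. On the optimal convergence probability of univariate estimation of distribution algorithms. *Evolutionary Computation*, 19:225–248, 2011. arXiv:0901.0597.

[12] D. Williams. *Probability with Martingales.* Cambridge University Press, 1991.
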